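# Best Arm Identification with Many Resource Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In Best Arm Identification with Resource Constraints (BAIwRC), introduced by Li and Cheung, each pull of one of $K$ arms draws on $L$ resources with hard capacities. Existing bounds measure difficulty by the scarcest resource. We show that the capacity needed has a second term, which counts the different groups of arms that the resources constrain. For every deterministic consumption matrix, every gap profile and every failure probability $\delta\le 1/\max\{8,\log\min(K,L)\}$, we determine the capacity needed up to a factor $O(\log\log L)$. The same holds for random consumption once the capacities are of order $\log(L/\delta)$. When the resources cap the pulls from $L$ distinct sets of arms, the largest of size $m$, the capacity needed for accuracy $\varepsilon$ is $\Theta((m\log(1/\delta)+\log L)/\varepsilon^2)$, however the sets overlap. It is $(2+o(1))\varepsilon^{-2}\log L$ when the second term dominates.

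## 1 Introduction

Best arm identification (BAI) asks an agent to find an arm of highest mean reward by adaptive sampling. When the only constraint is the number of pulls, the requirement is well understood. Finding an $\varepsilon$-optimal arm with probability $1-\delta$ takes $\Theta(K\varepsilon^{-2}\log(1/\delta))$ pulls. There is no factor $\log K$, because the agent can move pulls from arms that look poor to the few that look good by chance.

Li and Cheung (2024) replaced the count of pulls by $L$ resources, each with a capacity that must never be exceeded. Pulls can then no longer be moved freely. Consider a firm that compares marketing campaigns and limits how often each customer may be contacted. Every customer is a resource, consumed by the campaigns that target that customer. Any one customer is unlikely to be targeted by many campaigns that look good by chance. But if customers have many different targeting patterns, some customer will be, and that customer's limit can halt the experiment.

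The known guarantees for BAIwRC compute a complexity for each resource separately and keep the worst one. Does this bottleneck determine how much capacity an experiment needs? If not, what does?

We make three contributions. Firstly, we identify the missing quantity. Next to the *bottleneck load* $B$ we define a *diversity load* $\Lambda$, obtained by counting the distinct level sets of the rows of the gap-weighted consumption matrix. We prove that no strategy attains failure probability $\delta$ unless
$$B\log(1/\delta)+\Lambda=O(1).$$
This holds for every matrix and every consumption distribution, at every finite capacity, and even if the agent knows the consumption distribution.

Secondly, we design the UCB with Consumption Lottery algorithm (UCB-CL), which needs no knowledge of the consumption. It succeeds once $B\log(1/\delta)+J\Lambda$ is below a universal constant. Here $J=O(\log\log L)$ always, and $J=O(1)$ when each row takes boundedly many orders of magnitude. We show by an example that the factor $J$ cannot be deleted.

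Thirdly, we obtain a sharp answer when resource $\ell$ caps the total number of pulls from a set $S_\ell$ of arms. For any $L$ distinct sets, the largest of size $m$, the least sufficient common capacity is
$$
C^*=\Theta\!\left(\frac{m\log(1/\delta)+\log L}{\varepsilon^2}\right),
\qquad\text{and}\qquad
C^*=(2+o(1))\frac{\log L}{\varepsilon^2}\quad\text{if } m\log\tfrac1\delta=o(\log L).
\tag{1}
$$
Neither formula depends on how the sets intersect.

These results have four limits.

- The lower bounds as quoted need $\delta\le 1/\max\{8,\log\min(K,L)\}$. For larger $\delta\le1/8$ we lose a further doubly logarithmic factor.
- With random consumption, the upper bound as quoted needs capacities of order $\log(L/\delta)$.
- If the gaps are unknown, the usual $\log\log(1/\text{gap})$ term appears.
- The target $\delta$ is an input to the algorithm.

**Literature Review.** The closest work is Li and Cheung (2024), who introduce BAIwRC and analyze the SH-RR algorithm. Li and Cheung (2026) refine the treatment of random consumption, and Nouli et al. (2026) remove a factor $K$ in front of the exponential. In all three, the exponent is a minimum over resources of a single-resource quantity. In the setting of (1) with all gaps equal to $\varepsilon$, the bound of Li and Cheung certifies failure probability $\delta$ at a capacity of order $m\varepsilon^{-2}\log K\log(K/\delta)$. Kanarios et al. (2024) minimize a single expected cost at fixed confidence.

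For one resource with unit consumption, the first formula in (1) is due to Even-Dar et al. (2002) and Mannor and Tsitsiklis (2004). Gap-dependent versions are given by Karnin et al. (2013) and Jamieson et al. (2014). The remaining gap-entropy term is treated by Aronow et al. (2026) and Yao et al. (2026). Fixed budget strategies that are not told $\delta$, such as SH-RR, pay a separate price for adaptation (Audibert et al., 2010; Carpentier and Locatelli, 2016; Komiyama et al., 2025). We do not study that price.

Special cases of the diversity term are known. Simchowitz et al. (2017) and Chen et al. (2017) show that some arm must be pulled $\Omega(\varepsilon^{-2}\log K)$ times, which corresponds to singleton sets. Chen et al. (2023) add such bounds over disjoint groups of jointly observed arms. Our lower bound covers arbitrary overlapping sets. It can be read as a Sudakov minoration (compare Talagrand, 1994) for a process that the agent controls. Katz-Samuels et al. (2020) also bring suprema of processes into pure exploration, with the supremum taken over answers rather than constraints.

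Several of our ingredients are borrowed. Raising one arm at a time is the construction of Carpentier and Locatelli (2016) and Li and Cheung (2024). Pairing a set $F$ with $F\cup\{k\}$ comes from shifting proofs in VC theory (Haussler, 1995). The independent exponential tails of UCB pull counts are from Jamieson et al. (2014). Drawing a recommendation from the history of pulls appears in Bubeck et al. (2009).

**Notation.** We write $[K]=\{1,\dots,K\}$ and $x\wedge y=\min\{x,y\}$. Logarithms are natural unless a base is shown. Shannon entropy is $\mathsf H$, and binary entropy is $h$.

## 2 Model

There are $K\ge2$ arms and $L$ resources with capacities $C_1,\dots,C_L$. A pull of arm $k$ returns a fresh sample of $(R_k;D_{1,k},\dots,D_{L,k})$. The reward $R_k$ has mean $r_k$, and $R_k-r_k$ is 1-sub-Gaussian. The consumption $D_{\ell,k}\in[0,1]$ has mean $d_{\ell,k}$. The coordinates may be dependent. We allow $d_{\ell,k}=0$, provided each arm has positive mean consumption of some resource. Consumption is *deterministic* if $D_{\ell,k}=d_{\ell,k}$ always, and *stochastic* in general.

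Let $r^*=\max_k r_k$ and $\Delta_k=|r_k-\max_{j\ne k}r_j|$. Thus the gap of the best arm is its lead over the runner-up.

**Dynamics.** At each step the agent picks an arm, using past outcomes and possibly private randomness. It stops at an almost surely finite stopping time $\tau$ and names an arm $\psi$. Let $T_k$ be the number of pulls of arm $k$, and $I_\ell(t)$ the amount of resource $\ell$ used in the first $t$ steps. A strategy is *feasible* if almost surely $I_\ell(\tau)\le C_\ell$ for all $\ell$.

**Objective.** Fix $\varepsilon\in(0,1]$. The agent *fails* if $r_\psi\le r^*-\varepsilon$. When $\varepsilon\le\min_k\Delta_k$, failing means missing the best arm, as in Li and Cheung (2024).

A *gap profile* is a vector $g\in[\varepsilon,1]^K$ whose minimum is attained at least twice. Fix the capacities and the distribution of each arm's consumption vector. Let $\mathcal Q(g)$ be the class of instances with these data such that
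$$\max\{\Delta_k,\varepsilon\}\ge g_k\qquad\text{for all }k.$$
The profile $g\equiv\varepsilon$ puts no restriction on the mean rewards. An instance with gaps at most one has its own profile $g_k=\max\{\Delta_k,\varepsilon\}$, and $\mathcal Q(g)$ then consists of the instances whose gaps are no harder.

We call $\delta$ *attainable* if some strategy, which may know the class, is feasible and fails with probability at most $\delta$ on every instance in $\mathcal Q(g)$. Throughout, $\delta\in(0,1/8]$. Our goal is to determine the capacities for which $\delta$ is attainable.

## 3 The UCB-CL Algorithm

UCB-CL takes the capacities, the target $\delta$, a reserve parameter $\beta\in(0,1/24]$, and guesses $\sigma_k>0$ for the scales of the gaps. The default guess is $\sigma_k=1$. Set
$$
q=\left\lceil\frac{\log(4/\delta)}{2\beta}\right\rceil,\qquad \alpha=\frac{\delta}{8q},\qquad
\mathsf{rad}_k(n)=2\sqrt{\frac1n\log\frac{3\,(2+|\log_2(n\sigma_k^2)|)^2}{\alpha}} .
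$$
For an arm with $n$ samples in the current phase, $\mathsf{UCB}_k$ and $\mathsf{LCB}_k$ are its empirical mean plus and minus $\mathsf{rad}_k(n)$. With no samples the radius is infinite.

> **Algorithm 1: UCB with Consumption Lottery (UCB-CL)**
>
> 1. **Phase 1.** While $I_\ell\le(1-3\beta)C_\ell$ for all $\ell$, pull an arm with the largest $\mathsf{UCB}_k$.
> 2. **Lottery.** Pick a resource $\ell^*$ with $I_{\ell^*}>(1-3\beta)C_{\ell^*}$. Draw $q$ arms independently, each with probability proportional to the amount of $\ell^*$ it has consumed. Let $\tilde S$ be the set of arms drawn.
> 3. **Phase 2.** Discard the earlier rewards. While $|\tilde S|>1$ and $I_\ell\le C_\ell-1$ for all $\ell$:
>    - pull an arm of $\tilde S$ with the largest radius;
>    - delete from $\tilde S$ every $k$ with $\mathsf{UCB}_k<\max_{j\in\tilde S}\mathsf{LCB}_j$.
> 4. Output any arm of $\tilde S$.

The lottery rests on one observation. If the poor arms cannot come close to draining any resource by themselves, then good arms used a fixed share of whichever resource ran low. So the algorithm never has to estimate the consumption matrix.

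**Claim 1.** *If $\beta C_\ell\ge2$ for all $\ell$, then UCB-CL is feasible and stops almost surely.*

Claim 1 is proved in Appendix B.1.

## 4 Performance Guarantees of UCB-CL

We begin with **general consumption**. For a profile $g$, define the load matrix and its level sets by
$$
a_{\ell,k}=\frac{d_{\ell,k}}{C_\ell\,g_k^2},\qquad S_\ell(s)=\{k: a_{\ell,k}\ge s\}\quad(s>0).
$$
Thus $a_{\ell,k}$ is the fraction of resource $\ell$ that $g_k^{-2}$ pulls of arm $k$ use on average. Let $N(s)$ be the number of **distinct** nonempty sets among $S_1(s),\dots,S_L(s)$. The bottleneck load and the diversity load are
$$
B=\max_{\ell\in[L]}\sum_{k=1}^K a_{\ell,k},\qquad
\Lambda=\sup_{s>0}\; s\log\max\{N(s),1\}.
\tag{2}
$$
Multiplying all capacities by $t$ divides both loads by $t$. The supremum is attained at an entry of the matrix, so $\Lambda$ is computable in polynomial time.

Let $J_0$ be the largest number of intervals $[2^i,2^{i+1})$, $i\in\mathbb Z$, met by the entries of a single row. Put
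$$J=J_0\wedge\log_2\log_2(4L),\qquad \iota_k=\log\bigl(2+|\log_2(g_k/\sigma_k)|\bigr).$$

**Theorem 2.** *There is a universal constant $c>0$ with the following property. Suppose that $\min_\ell C_\ell\ge48$ and*
$$
\max_{\ell}\sum_k a_{\ell,k}\bigl(\log(1/\delta)+\iota_k\bigr)+J\Lambda\le c.
\tag{3}
$$
*Then, on every instance in $\mathcal Q(g)$, UCB-CL with $\beta=1/24$ fails with probability at most $\delta$ under deterministic consumption. Under stochastic consumption it fails with probability at most*
$$\delta+2\sum_{\ell=1}^L e^{-C_\ell/576}.$$

Theorem 2 is proved in Appendix B.2. With $\sigma=g$, condition (3) is $B\log(1/\delta)+J\Lambda\le c$ up to a factor two. With $\sigma\equiv1$, the algorithm knows neither $\varepsilon$ nor the gaps, and it pays a term $\iota_k$ of order $\log\log(1/g_k)$. The number of arms does not appear, and each gap is paired with the consumption of its own arm.

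Next we consider **cap systems**. Here $S_1,\dots,S_L$ are distinct nonempty sets that cover $[K]$. A pull of arm $k$ uses one unit of each resource $\ell$ with $k\in S_\ell$, and nothing else. We take $g\equiv\varepsilon$ and order the resources so that $C_1\le\dots\le C_L$. Then $J=1$, and
$$
B=\max_\ell\frac{|S_\ell|}{\varepsilon^2C_\ell},\qquad \Lambda=\max_\ell\frac{\log \ell}{\varepsilon^2C_\ell}.
\tag{4}
$$

**Theorem 3.** *For every $\eta\in(0,1/2)$ there is $b>0$ with the following property. In any cap system with $B\log(1/\delta)\le b$ and $\Lambda\le\frac12-\eta$, UCB-CL with $\beta=\eta/24$ and $\sigma\equiv\varepsilon$ is feasible and fails with probability at most $\delta$.*

Theorem 3 is proved in Appendix B.3.

## 5 Lower Bounds on the Capacity

We now show that the diversity load constrains every strategy. Let
$$\delta_0=\frac1{\max\{8,\ \log(K\wedge L)\}}.$$
For example, $\delta=0.05$ satisfies $\delta\le\delta_0$ whenever $K\wedge L\le10^8$.

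**Theorem 4.** *Fix any capacities, consumption distributions and gap profile. If $\delta$ is attainable, then*
$$
B\log(1/\delta)\le39\qquad\text{and}\qquad \Lambda\le4\omega+4B,
$$
*where $\omega=1$ if $\delta\le\delta_0$, and $\omega=\lceil6\log\delta_0/\log\delta\rceil$ otherwise. In particular, if $\delta\le\delta_0$ is attainable, then*
$$B\log(1/\delta)+\Lambda\le120.$$

**Theorem 5.** *For every $\eta\in(0,1/2)$ there is $b>0$ with the following property. In any cap system with $B\log(1/\delta)\le b$ and $\Lambda\ge\frac12+\eta$, a target $\delta\le\delta_0$ is not attainable.*

Theorems 4 and 5 are proved in Appendix B.4. For $\delta\le\delta_0$, Theorems 2 and 4 determine the required scale of the capacities up to a factor $O(J)$. For cap systems, they show that the condition
$$
\varepsilon^2C_\ell\ \gtrsim\ |S_\ell|\log(1/\delta)+\log\ell\qquad\text{for all }\ell
$$
is necessary and sufficient up to universal constants. Theorems 3 and 5 place a sharp threshold at $\Lambda=1/2$. Taking equal capacities gives (1).

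It follows that no analysis of one resource at a time can be tight. Let $K=m^2$ and $\delta=\delta_0$. Compare the cap system of $m$ disjoint blocks of size $m$ with the cap system of all sets of size $m$. Taken alone, every resource looks the same in both. Yet by (1), the required capacities differ by a factor of order $\log K/\log\log K$.

**Idea of the proof.** The usual change of measure bounds expected pull counts, and inserting those bounds into the constraints gives only $B$. To obtain $\Lambda$ we must find a data-dependent resource whose arms are all heavily sampled in the same run. The difficulty is that the agent sees such a resource filling up and may abandon its arms.

We therefore maintain a probability distribution over sets of arms. When arm $k$ is pulled, we move mass only between $F$ and $F\cup\{k\}$, according to the likelihood ratio of the new reward. This leaves the marginal of every other arm unchanged. The marginal of an arm is then controlled by its own likelihood ratio, so a correct strategy can abandon little of the mass. By the end the distribution has lost most of its entropy, and every unit of entropy lost is paid for in consumption.

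**Limits of the characterization.** Two features of Theorem 2 have no counterpart in Theorem 4. Neither can be deleted. The first is the factor $J$.

**Proposition 6.** *For every integer $n\ge4$ there are a deterministic consumption matrix with $\log_2\log_2L\le2n+1$ and a target $\delta\le\delta_0$ with the following property. For $g\equiv\varepsilon$ and equal capacities, $\delta$ is attainable only if $B\log(1/\delta)+\Lambda\le8/n$.*

The second is the sum over resources under stochastic consumption.

**Proposition 7.** *If $\delta$ is attainable, then for every arm $k$,*
$$
\Pr\bigl(\lfloor 1/(9g_k^2)\rfloor\text{ pulls of arm }k\text{ exceed the capacity of some resource}\bigr)\le4\delta .
$$

For example, take two arms, $g\equiv\varepsilon$, and a common capacity $C<\lfloor1/(9\varepsilon^2)\rfloor$. Let all consumptions be independent Bernoulli variables of mean $d>0$. Then $\Lambda=0$, and $B$ is as small as we like for small $d$. Still, the probability above tends to one as $L$ grows.

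The propositions are proved in Appendices B.5 and B.6. We leave open a constant-factor formula for matrices with unbounded $J$, and whether $\omega$ can be replaced by a constant when $\delta>\delta_0$.

## Appendix A: Auxiliary Results

We use Ville's inequality: a nonnegative supermartingale started at one ever reaches $x$ with probability at most $1/x$.

**Lemma 8.** *Let $G_n$ be the partial sums of i.i.d. centered 1-sub-Gaussian variables. For $x,z>0$,*
$$
\Pr(\exists n\le z: G_n\ge x)\le e^{-x^2/(2z)},\qquad \Pr(\exists n\ge z: G_n\ge nx)\le e^{-zx^2/2}.
$$

*Proof.* Apply Ville's inequality to $\exp(\lambda G_n-n\lambda^2/2)$, with $\lambda=x/z$ and $\lambda=x$ respectively. ∎

**Lemma 9.** *(a) With $G_n$ as above, $\Pr(\exists n\ge1:G_n\ge n\,\mathsf{rad}_k(n))\le\alpha$.*

*(b) There are a constant $c_\beta$ depending only on $\beta$ and integers*
$$1\le\bar n_k\le c_\beta\bigl(\log(1/\delta)+\iota_k\bigr)/g_k^2$$
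*such that $\mathsf{rad}_k(n)\le\beta g_k/5$ for all $n\ge\bar n_k$.*

*Proof.* (a) For $j\in\mathbb Z$, put $z_j=2^{j+1}/\sigma_k^2$ and $u_j=\log(3(1+|j|)^2/\alpha)$. If $z_j/2\le n<z_j$, then $|j|\le1+|\log_2(n\sigma_k^2)|$, so $n\,\mathsf{rad}_k(n)\ge\sqrt{2z_ju_j}$. By Lemma 8, this range of $n$ contributes probability at most $e^{-u_j}$. Finally, $\sum_je^{-u_j}\le\alpha$.

(b) Put $x=\beta g_k/5$ and $y=nx^2$. For $y\ge1$,
$$2+|\log_2(n\sigma_k^2)|\le\bigl(2+2|\log_2(x/\sigma_k)|\bigr)(1+\log_2y).$$
Hence
$$
\frac{\mathsf{rad}_k(n)^2}{x^2}\le\frac4y\Bigl[\log\frac3\alpha+2\log\bigl(2+2|\log_2(x/\sigma_k)|\bigr)\Bigr]+\frac{8\log(1+\log_2y)}{y}.
$$
The last term is at most $1/2$ for $y\ge32$. The bracket is at most $\log(1/\delta)+\iota_k$ times a constant depending on $\beta$. Rounding is absorbed because $g_k\le1$. ∎

**Lemma 10.** *Mark some pulls, deciding on each mark before its outcome is seen. Let $U(t)$ be the amount of resource $\ell$ used by marked pulls up to time $t$, and $\bar U(t)$ the sum of the corresponding means $d_{\ell,k}$. With probability at least $1-e^{-\beta^2C_\ell}$,*
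$$U(t)\le(1+\beta)\bar U(t)+\beta C_\ell\qquad\text{for all }t.$$
*Under deterministic consumption this holds surely.*

*Proof.* If $D\in[0,1]$ has mean $d$, then $\mathbb Ee^{\beta D}\le1+(e^\beta-1)d\le e^{\beta(1+\beta)d}$. Apply Ville's inequality to $\exp(\beta U(t)-\beta(1+\beta)\bar U(t))$. ∎

**Lemma 11** (Kaufmann et al., 2016, Lemma 1). *Consider two instances with mutually absolutely continuous outcome distributions $\nu_k,\nu_k'$, and a strategy that stops almost surely. For every event $E$ determined at time $\tau$,*
$$
\sum_k\mathbb E[T_k]\,\mathrm{KL}(\nu_k,\nu'_k)\ge\mathrm{kl}\bigl(\Pr(E),{\Pr}'(E)\bigr),
$$
*where $\mathrm{kl}$ is the binary relative entropy.*

We have $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$. So the right side is at least $\frac16\log(1/\delta)$ when $\Pr(E)\ge1/2$ and $\Pr'(E)\le\delta\le1/8$.

## Appendix B: Proofs

### B.1 Proof of Claim 1

Since $3\beta C_\ell\ge1$, every pull in either phase is made while $I_\ell\le C_\ell-1$ for all $\ell$. A pull uses at most one unit of each resource, so the algorithm is feasible.

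If it never stopped, some arm would be pulled infinitely often. By the strong law of large numbers, that arm's consumption of some resource would diverge almost surely. This contradicts feasibility. ∎

### B.2 Proof of Theorem 2

Both upper bounds follow from the next lemma. Let $X_1,\dots,X_K$ be independent exponential variables of mean one, and write $X(S)=\sum_{k\in S}X_k$.

**Lemma 12.** *Suppose that $\beta C_\ell\ge2$ for all $\ell$, and that*

*(i) $\max_\ell\sum_ka_{\ell,k}(\log(1/\delta)+\iota_k)\le\beta/(2c_\beta)$;*

*(ii) $\Pr\bigl(\max_\ell\sum_ka_{\ell,k}X_k>\frac12-6\beta\bigr)\le\delta/4$.*

*Then on every instance in $\mathcal Q(g)$, UCB-CL fails with probability at most $\delta+2\sum_\ell e^{-\beta^2C_\ell}$. Under deterministic consumption the sum can be omitted.*

*Proof.* By (i) and Lemma 9(b),
$$
\sum_kd_{\ell,k}\bar n_k\le\beta C_\ell/2\qquad\text{for all }\ell.
\tag{5}
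$$
Generate the outcomes in advance, as independent i.i.d. sequences for each arm and each phase. Call arm $k$ *poor* if $r^*-r_k\ge(1-\beta)\varepsilon$. A poor arm satisfies
$$r^*-r_k\ge(1-\beta)\max\{\Delta_k,\varepsilon\}\ge(1-\beta)g_k.$$

**Step 1: poor arms leave part of every resource unused.** Fix a best arm. With probability at least $1-\alpha$, its upper confidence bound stays at least $r^*$ throughout Phase 1. On this event, only arms with $\mathsf{UCB}_k\ge r^*$ are pulled.

Let $Z_k$ be the last $n$ at which the mean of the first $n$ rewards in the Phase 1 sequence of arm $k$ is at least $r_k+(1-2\beta)g_k$. Set $Z_k=0$ if there is none. A poor arm with at least $\max\{\bar n_k,Z_k+1\}$ samples has $\mathsf{UCB}_k<r^*$. It is therefore pulled at most $\bar n_k+Z_k$ times in Phase 1.

The $Z_k$ are independent. By Lemma 8, $Z_k$ is stochastically dominated by $2X_k/((1-2\beta)^2g_k^2)$. So by (ii), with probability at least $1-\delta/4$,
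$$
\sum_k\frac{d_{\ell,k}Z_k}{C_\ell}\le\frac{1-12\beta}{(1-2\beta)^2}\le1-8\beta\qquad\text{for all }\ell .
$$
Mark the Phase 1 pulls of poor arms. Together with (5), the last display gives $\bar U\le(1-7\beta)C_\ell$. By Lemma 10, outside an event of probability $\sum_\ell e^{-\beta^2C_\ell}$, these pulls use at most
$$[(1+\beta)(1-7\beta)+\beta]\,C_\ell\le(1-5\beta)C_\ell$$
of every resource $\ell$.

**Step 2: the lottery finds an arm that is not poor.** At the end of Phase 1 we have $(1-3\beta)C_{\ell^*}<I_{\ell^*}\le C_{\ell^*}$. On the events of Step 1, each draw is therefore not poor with probability at least $2\beta$. All $q$ draws are poor with probability at most $e^{-2\beta q}\le\delta/4$. Suppose this does not happen, and let $k^\circ$ be a drawn arm of highest mean. Then $r_{k^\circ}>r^*-(1-\beta)\varepsilon$.

**Step 3: Phase 2 deletes every wrong arm.** Call $j$ *wrong* if $r_j\le r^*-\varepsilon$. With probability at least $1-2q\alpha=1-\delta/4$, all Phase 2 intervals contain their true means. On this event $k^\circ$ is never deleted.

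Suppose arm $k$ is about to be pulled while a wrong arm $j$ remains in $\tilde S$. Let $\rho$ be the radius of $k$, which is the largest in $\tilde S$. Every $i\in\tilde S$ has $\mathsf{UCB}_i\ge\mathsf{LCB}_{k^\circ}$, so $r_{k^\circ}-r_i\le4\rho$. We check that $4\rho\ge\beta g_k$ in each of three cases.

- If $g_k=\varepsilon$, then $4\rho\ge r_{k^\circ}-r_j\ge\beta\varepsilon$.
- If $g_k>\varepsilon$ and $r_k<r^*$, then $\Delta_k\ge g_k>\varepsilon$, and $4\rho\ge r_{k^\circ}-r_k\ge\Delta_k-(1-\beta)\varepsilon\ge\beta\Delta_k$.
- If $g_k>\varepsilon$ and $r_k=r^*$, then $r_{k^\circ}=r^*$, and $4\rho\ge r^*-r_j\ge\Delta_k\ge g_k$.

By Lemma 9(b), arm $k$ thus receives at most $\bar n_k$ Phase 2 pulls while a wrong arm remains. Mark these pulls. By (5) and Lemma 10, outside an event of probability $\sum_\ell e^{-\beta^2C_\ell}$, they use at most $2\beta C_\ell$ of each resource. So as long as a wrong arm remains, we have $|\tilde S|\ge2$ and
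$$I_\ell\le(1-3\beta)C_\ell+1+2\beta C_\ell\le C_\ell-1 .$$
The loop therefore cannot end while a wrong arm remains.

The excluded events have total probability at most $\alpha+3\delta/4\le\delta$, plus the two contributions of Lemma 10. ∎

We now prove the theorem. Take $\beta=1/24$. Condition (i) follows from (3) for small $c$. It remains to check (ii), whose threshold is $1/4$.

Let $s_0$ be the largest power of two not exceeding $B$, and put $s_i=2^{-i}s_0$. Every positive entry $a_{\ell,k}$ lies in $[s_i,2s_i)$ for some $i\ge0$. Let $\mathcal I_\ell$ be the set of indices $i$ that occur in row $\ell$, so $|\mathcal I_\ell|\le J_0$.

Since $\mathbb Ee^{X_k/2}=2$, we have $\Pr(X(S)>2|S|+2u)\le e^{-u}$ for every set $S$. For each $i$ with $N(s_i)\ge1$, put
$$u_i=\log N(s_i)+(i+1)\log2+\log(4/\delta).$$
Take a union bound over $i$ and over the distinct level sets at height $s_i$. With probability at least $1-\delta/4$, every row satisfies
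$$
\sum_ka_{\ell,k}X_k\le\sum_{i\in\mathcal I_\ell}2s_iX(S_\ell(s_i))\le4\sum_{i\ge0}s_i|S_\ell(s_i)|+4\sum_{i\in\mathcal I_\ell}s_iu_i .
$$
We have $\sum_is_i|S_\ell(s_i)|\le2\sum_ka_{\ell,k}\le2B$. The last two terms of $u_i$ contribute $O(B\log(1/\delta))$.

It remains to bound $\sum_{i\in\mathcal I_\ell}s_i\log N(s_i)$. Each term is at most $\Lambda$, so the sum is at most $J_0\Lambda$. Alternatively, let $i_0=\lceil\log_2\log_2(4L)\rceil$. The terms with $i\ge i_0$ total at most $2^{1-i_0}B\log L\le2B$, and the others total at most $i_0\Lambda$. The sum is thus at most $2B+2J\Lambda$.

Hence, with probability at least $1-\delta/4$,
$$\max_\ell\sum_ka_{\ell,k}X_k=O\bigl(B\log(1/\delta)+J\Lambda\bigr).$$
By (3), this is at most $1/4$ for small $c$. Lemma 12 completes the proof. ∎

### B.3 Proof of Theorem 3

Put $x_\ell=\varepsilon^2C_\ell$. By (4),
$$|S_\ell|\le Bx_\ell,\qquad x_\ell\ge\frac{\log\ell}{1/2-\eta},\qquad C_\ell\ge x_\ell\ge\frac1B\ge\frac{\log(1/\delta)}b .$$
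Also $\iota_k=\log2$. For small $b$ we therefore have $\beta C_\ell\ge2$, condition (i) of Lemma 12, and $B\log(1/\beta)\le\eta/5$.

Since $\mathbb Ee^{(1-\beta)X_k}=1/\beta$ and $\beta=\eta/24$,
$$
\Pr\bigl(X(S_\ell)>(\tfrac12-6\beta)x_\ell\bigr)\le\beta^{-|S_\ell|}e^{-(1-\beta)(1/2-6\beta)x_\ell}\le e^{-(1/2-\eta/2)x_\ell}.
$$
Write $\frac12-\frac\eta2=(\frac12-\frac{3\eta}4)+\frac\eta4$, and use one lower bound on $x_\ell$ for each part. The probability is at most
$$\ell^{-p}\,\delta^{\eta/(4b)},\qquad\text{where}\quad p=\frac{1/2-3\eta/4}{1/2-\eta}>1.$$
For $b$ small enough in terms of $\eta$, the sum over $\ell$ is at most $\delta/4$. This is condition (ii), so Claim 1 and Lemma 12 apply. ∎

### B.4 Proofs of Theorems 4 and 5

Fix a strategy that attains $\delta$. All instances below have the given consumption distributions and unit-variance Gaussian rewards independent of the consumption.

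In the reference instance $Q^{(0)}$, arm $k$ has mean $\varepsilon-g_k$. For $i\in[K]$, obtain $Q^{(i)}$ by raising the mean of arm $i$ to $g_i$. In $Q^{(i)}$, each arm $k\ne i$ trails arm $i$ by
$$g_i+g_k-\varepsilon\ge\max\{g_i,g_k\}.$$
So $Q^{(i)}\in\mathcal Q(g)$, and every answer other than $i$ fails. Writing $\Pr_i$ and $\mathbb E_i$ for $Q^{(i)}$, we get
$$
{\Pr}_i(\psi\ne i)\le\delta\qquad(i\in[K]).
\tag{6}
$$

We require no correctness on $Q^{(0)}$. The laws of finite histories under these instances are mutually absolutely continuous, so the strategy is also feasible on $Q^{(0)}$. It stops almost surely there, by the argument of B.1.

The divergence between the two reward distributions of arm $k$, in either direction, is
$$\kappa_k=(2g_k-\varepsilon)^2/2.$$
Put $\kappa^*=\max_k\kappa_k/g_k^2$. Then $\kappa^*\le2$ always, and $\kappa^*=1/2$ when $g\equiv\varepsilon$.

The next lemma is the main step.

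**Lemma 13.** *Let $\mathcal S$ be a family of $N\ge1$ distinct nonempty sets of arms, each of size at most $m$. For each $S\in\mathcal S$, let $Y_S(t)$ be a bounded, adapted, nondecreasing process with $Y_S(0)=0$. Assume that under $\Pr_0$, given the past and given that arm $k$ is pulled at time $t$:*

- *the increments of all the $Y_S$ at time $t$ are jointly independent of the reward at time $t$;*
- *the increment of $Y_S$ has mean at least $\kappa_k$ whenever $k\in S$.*

*If (6) holds, then for every $\theta\in(0,1/2]$,*
$$
\mathbb E_0\max_{S\in\mathcal S}Y_S(\tau)\ \ge\ (1-\theta)\Bigl[\log N-m\bigl(\log(1/\theta)+2+\delta\log(K\wedge N)\bigr)\Bigr].
$$

*Proof.* Let $\mathcal F$ be the family of all subsets of members of $\mathcal S$. For $F\in\mathcal F$, define
$$v_t(F)=\max\{Y_S(t):S\in\mathcal S,\ S\supseteq F\}.$$
This quantity is nondecreasing in $t$ and nonincreasing in $F$.

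If arm $k$ is pulled at time $t$, let $\xi_t$ be the density ratio of $\mathcal N(g_k,1)$ to $\mathcal N(\varepsilon-g_k,1)$ at the observed reward. Under $\Pr_0$ and given the past, $\xi_t$ has mean one and $\xi_t\log\xi_t$ has mean $\kappa_k$. Let $M_k(t)$ be the product of these ratios over the pulls of arm $k$ up to time $t$. It is the likelihood ratio of $\Pr_k$ to $\Pr_0$. So (6) gives
$$
\mathbb E_0\bigl[M_k(\tau)\mathbf 1\{\psi\ne k\}\bigr]\le\delta.
\tag{7}
$$

**Step 1: a distribution on $\mathcal F$.** Let $\mu_0$ be uniform on $\mathcal S$. Suppose arm $k$ is pulled at time $t$. Consider each pair $(F,F^+)$ with $k\notin F$ and $F^+=F\cup\{k\}\in\mathcal F$. These pairs are disjoint, and they cover all members of $\mathcal F$ that contain $k$. For each pair of positive mass, put
$$
W=\mu_{t-1}(F)+\mu_{t-1}(F^+),\qquad p=\frac{\mu_{t-1}(F^+)}W,\qquad p'=(p\,\xi_t)\wedge\theta .
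$$
Set $\mu_t(F^+)=Wp'$ and $\mu_t(F)=W(1-p')$. All other masses stay the same.

Write $w_j(t)=\sum_{F\ni j}\mu_t(F)$ and $w_j=w_j(0)$. The update leaves $w_j(t)$ unchanged for $j\ne k$, and it multiplies the marginal of $k$ by at most $\xi_t$. Hence
$$
w_j(t)\le w_jM_j(t)\qquad\text{for all }j\text{ and }t.
\tag{8}
$$

**Step 2: a submartingale.** Let $\lambda=\log\frac{1-\theta}{\theta}\ge0$, and define
$$
\Phi_t=\sum_F\mu_t(F)v_t(F)+(1-\theta)\Bigl[\mathsf H(\mu_t)-\lambda\sum_F\mu_t(F)|F|\Bigr].
$$
We claim that $\Phi_{t\wedge\tau}$ is a $\Pr_0$-submartingale. In this step, all expectations are conditional on the past and on arm $k$ being pulled at time $t$.

The contribution of an unpaired set cannot decrease. By the grouping rule for entropy, a pair contributes to $\Phi_{t-1}$ a term that the update does not change, plus $W$ times
$$
(1-p)\,v_{t-1}(F)+p\,v_{t-1}(F^+)+(1-\theta)\bigl(h(p)-\lambda p\bigr).
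\tag{9}
$$
We show that (9) does not decrease in expectation.

Consider first its two load terms. A set $S$ attaining $v_{t-1}(F^+)$ contains $k$, so $\mathbb Ev_t(F^+)\ge v_{t-1}(F^+)+\kappa_k$. Also, $p'$ is independent of $v_t$, with $\mathbb Ep'\le p$, and $v_t(F)\ge v_t(F^+)$. Therefore
$$
\begin{aligned}
\mathbb E\bigl[(1-p')v_t(F)+p'v_t(F^+)\bigr]&\ge(1-p)\,\mathbb Ev_t(F)+p\,\mathbb Ev_t(F^+)\\
&\ge(1-p)\,v_{t-1}(F)+p\,v_{t-1}(F^+)+p\kappa_k .
\end{aligned}
\tag{10}
$$

For the entropy term, define $\varphi(u)=h(u\wedge\theta)-\lambda(u\wedge\theta)$ for $u\ge0$. The concave function $h(u)-\lambda u$ has zero derivative at $\theta$. So $\varphi$ is continuously differentiable on $(0,\infty)$, and $\varphi(p)\ge h(p)-\lambda p$ for $p\in[0,1]$. On $(0,\theta)$ we have
$$(1-\theta)\varphi''(u)=-\frac{1-\theta}{u(1-u)}\ge-\frac1u,$$
and $\varphi''=0$ beyond $\theta$. Hence $(1-\theta)\varphi(u)+u\log u$ is convex on $[0,\infty)$.

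Apply Jensen's inequality to this function at $u=p\xi_t$. Since $\mathbb E[p\xi_t\log(p\xi_t)]=p\log p+p\kappa_k$, we obtain
$$
(1-\theta)\,\mathbb E\bigl[h(p')-\lambda p'\bigr]=(1-\theta)\,\mathbb E\varphi(p\xi_t)\ge(1-\theta)\bigl(h(p)-\lambda p\bigr)-p\kappa_k .
\tag{11}
$$
Adding (10) and (11) proves the claim.

The process $\Phi_{t\wedge\tau}$ is bounded, so $\mathbb E_0\Phi_\tau\ge\Phi_0$. Moreover,
$$\Phi_0\ge(1-\theta)(\log N-\lambda m),\qquad \Phi_\tau\le\max_SY_S(\tau)+(1-\theta)\mathsf H(\mu_\tau).$$
Thus
$$
\mathbb E_0\max_SY_S(\tau)\ge(1-\theta)\bigl[\log N-m\log(1/\theta)-\mathbb E_0\mathsf H(\mu_\tau)\bigr].
\tag{12}
$$

**Step 3: little entropy remains.** By subadditivity, $\mathsf H(\mu_\tau)\le\sum_kh(w_k(\tau))$. Arms with $w_k=0$ contribute nothing, by (8), and we omit them. The arm $\psi$ contributes at most $\log2$.

For $u\in[0,1]$ and $w\in(0,1]$, Gibbs' inequality against the Bernoulli distribution of mean $w/(1+w)$ gives
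$$h(u)\le u\log(1/w)+\log(1+w)\le u\log(1/w)+w.$$
Apply this with $u=w_k(\tau)$ and $w=w_k$ for each $k\ne\psi$. By (8) and (7),
$$
\mathbb E_0\mathsf H(\mu_\tau)\le\log2+\sum_kw_k+\delta\sum_kw_k\log\frac1{w_k}.
$$
The mean set size $\bar m=\sum_kw_k$ lies in $[1,m]$. Each nonzero $w_k$ is at least $1/N$, so the last sum is at most $m\log N$. By concavity it is also at most $\bar m\log(K/\bar m)\le m\log K$. Therefore
$$\mathbb E_0\mathsf H(\mu_\tau)\le m\bigl(2+\delta\log(K\wedge N)\bigr).$$
Substituting into (12) proves the lemma. ∎

**The diversity load.** Fix $s$ with $N(s)\ge1$, and let $\mathcal S$ be the family of distinct nonempty level sets at height $s$. Each has size at most $B/s$. For each $S\in\mathcal S$, choose a resource $\ell$ with $S_\ell(s)=S$, and put
$$Y_S(t)=\frac{\kappa^*}{s}\cdot\frac{I_\ell(t)}{C_\ell}.$$
A pull of $k\in S$ increases $Y_S$ by $\kappa^*a_{\ell,k}g_k^2/s\ge\kappa_k$ on average. Consumption is independent of the reward, and feasibility gives $Y_S\le\kappa^*/s$. Apply Lemma 13, multiply by $s/(1-\theta)$, and take the supremum over $s$. This yields
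$$
\Lambda\le\frac{\kappa^*}{1-\theta}+B\bigl(\log(1/\theta)+2+\delta\log(K\wedge L)\bigr).
\tag{13}
$$
If $\delta\le\delta_0$, the choice $\theta=1/2$ gives $\Lambda\le4+4B$.

If $\delta>\delta_0$, run the strategy $\omega$ times independently and output a most frequent answer. This is feasible for the capacities $\omega C_\ell$. On each $Q^{(i)}$ with $i\in[K]$, it errs with probability at most
$$2^\omega\delta^{\omega/2}\le\delta^{\omega/6}\le\delta_0.$$
The derivation of (13) used only feasibility and (6). It therefore gives $\Lambda/\omega\le4+4B/\omega$, as claimed.

**The bottleneck load.** On any of our instances, feasibility implies
$$\sum_kd_{\ell,k}\,\mathbb E T_k=\mathbb EI_\ell(\tau)\le C_\ell.$$
All arms but at most one satisfy $\Pr_0(\psi\ne k)\ge1/2$. For each of them, Lemma 11 and (6) give $2g_k^2\,\mathbb E_0T_k\ge\frac16\log(1/\delta)$. Together these arms contribute at most $12$ to $\sum_ka_{\ell,k}\log(1/\delta)$.

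To handle the remaining arm, consider any arm $k$. The minimum of $g$ is attained twice, so there is $j\ne k$ with $g_j\le g_k$. Obtain $Q^{(j,k)}$ from $Q^{(j)}$ by raising the mean of arm $k$ to $g_j+g_k$. In this instance, every arm $i\ne k$ trails arm $k$ by at least $\max\{g_i,g_k\}$. So $Q^{(j,k)}\in\mathcal Q(g)$, and only the answer $k$ succeeds there.

The instances $Q^{(j)}$ and $Q^{(j,k)}$ differ only in arm $k$, with divergence at most $\frac92g_k^2$ per pull. Lemma 11 with $E=\{\psi\ne k\}$ gives
$$\tfrac92g_k^2\,\mathbb E_jT_k\ge\tfrac16\log(1/\delta),$$
and hence $a_{\ell,k}\log(1/\delta)\le27$. Altogether $B\log(1/\delta)\le39$.

Since $B\le39/\log8<19$, we get $B\log(1/\delta)+\Lambda\le120$ for $\delta\le\delta_0$. This proves Theorem 4. ∎

**The sharp threshold.** In a cap system, $\kappa^*=1/2$. If $\delta\le\delta_0$ is attainable, then (13) with $\theta=\eta/2$ gives
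$$\Lambda\le\frac12+\frac\eta2+B\bigl(\log(2/\eta)+3\bigr).$$
We have $B\le b$, so the right side is less than $\frac12+\eta$ for small $b$. This proves Theorem 5. ∎

### B.5 Proof of Proposition 6

Take disjoint groups of arms $G_j$, for $j=n+1,\dots,2n$, with $|G_j|=2^{2^j}$. There is one resource for each way of choosing one arm from every group. The arm chosen from $G_j$ uses $2^{-j}$ units of that resource per pull, and unchosen arms use none. Then $\log_2L\le2^{2n+1}$, so $\delta=2^{-(2n+1)}$ satisfies $\delta\le\delta_0$. Let $C$ be the common capacity.

Each row of the consumption matrix sums to at most $2^{-n}$. At a height $s$ where the level sets meet exactly the groups $G_{n+1},\dots,G_j$, we have $s\le2^{-j}/(\varepsilon^2C)$ and $\log_2N(s)\le2^{j+1}$. Hence
$$
B\log(1/\delta)\le\frac2{\varepsilon^2C},\qquad\Lambda\le\frac2{\varepsilon^2C}.
$$

Suppose $\delta$ is attainable. Apply Lemma 13 with $\theta=1/2$ to the singletons of $G_j$, taking $Y_{\{k\}}(t)$ to be $\varepsilon^2/2$ times the number of pulls of arm $k$ so far. Since $j\ge5$,
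$$\varepsilon^2\,\mathbb E_0\max_{k\in G_j}T_k\ge2^j\log2-4\ge2^{j-1}.$$
One resource chooses the most pulled arm of every group. Its constraint reads $\sum_j2^{-j}\max_{k\in G_j}T_k\le C$. Taking expectations gives $\varepsilon^2C\ge n/2$. Therefore $B\log(1/\delta)+\Lambda\le8/n$. ∎

### B.6 Proof of Proposition 7

Use the instances $Q^{(j)}$ and $Q^{(j,k)}$ from B.4. Generate the consumption sequences of all arms in advance and condition on them. They have the same distribution under both instances and are independent of the rewards.

Let $O$ be the event that the first $n=\lfloor1/(9g_k^2)\rfloor$ consumption vectors of arm $k$ together exceed some capacity. On $O$, feasibility forces $T_k<n$. The left side of Lemma 11, applied conditionally, is then at most $\frac92g_k^2n\le\frac12$. By Pinsker's inequality, the conditional probabilities of $\{\psi=k\}$ under the two instances differ by at most $1/2$.

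The answer $k$ fails on $Q^{(j)}$, and every other answer fails on $Q^{(j,k)}$. So on $O$ the two conditional failure probabilities sum to at least $1/2$. Averaging gives $2\delta\ge\Pr(O)/2$. ∎
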